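# Extendibility limits semidefinite bounds on two-way key distillation and private communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programs of polynomial size give useful upper bounds on distillable entanglement and on one-way distillable key. We prove that the situation is different for secret key under two-way communication. Consider an upper bound on the two-way distillable key of $d\times d$ states, given by a semidefinite program of size $d^k$ into which the state enters affinely. For large $d$ and $3\le k\le d^{1/3000}$, the bound is at least $c\log d/(k^2\log k)$ on some pure product state, where $c>0$ is an absolute constant. At polynomial size, this is a constant fraction of the largest possible key. We prove corresponding statements for the two-way-assisted private capacity and, when the displayed quantity is large, in the one-shot setting. No complexity assumption is needed. The main ingredient is an optimality theorem for the hierarchy that combines extendibility with the positive partial transpose criterion. Up to local channels, mixing and a small error, no semidefinite relaxation of the separable states of size $d^k$ is stronger than level $40k$ of this hierarchy in dimension $d^{1/1000}$. It follows also that approximating the separable states to any fixed trace distance below one requires superpolynomial size.

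## 1 Introduction

### 1.1 Motivation

To judge a key-distribution protocol, one needs an upper bound on the key that any protocol could extract from the same resource. A useful bound should be computable, and it should be small on resources that are plainly useless, such as separable states.

For entanglement distillation, the positive partial transpose (PPT) criterion provides such bounds [Rai01]. It fails for secret key, because PPT states can contain key [HHHO05]. Singh and Wilde [SW24] used extendibility instead, and obtained semidefinite bounds for protocols with one-way communication; see also [SHPW25]. They observed that the available two-way bounds are not known to be efficiently computable. They also asked whether combining extendibility with the PPT criterion gives stronger bounds.

Here we ask what a semidefinite program (SDP) of a given size can certify about two-way key, however the program is designed.

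### 1.2 Secret-key distillation from states

A semidefinite bound rests on a *relaxation*: a set of states with a semidefinite description that contains all separable states, and whose members all hold little key. For one-way key in local dimension $d$, the two-extendible states form a relaxation of size $d^3$ with no key at all.

For two-way key, convex families of states with zero key that strictly contain the separable states have recently been found [OAI26a, BHP+26, DBH26]. One might hope that some such family has a small semidefinite description. We show that none does, even approximately. Every relaxation of polynomial size contains states with $\Omega(\log d)$ bits of key, and these bits can be distilled from a single copy.

Earlier lower bounds on SDPs concern approximation of the separable set itself. Fawzi [Faw21] showed that it has no exact semidefinite description beyond the smallest dimensions. Harrow, Natarajan and Wu [HNW19] proved a quasipolynomial size bound at accuracy $1/\mathrm{poly}(d)$. Gharibian, Hecht and Rudolph [GHR26] proved the bound $d^{\Omega(\min\{a^{-1/3},d^\vartheta\})}$ at small accuracy $a$, for any $\vartheta<2/7$. The last bound is polynomial when $a$ is fixed. None of these statements gives a lower bound on key, because entangled states may have none.

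### 1.3 Private communication over channels

The two-way-assisted private capacity has upper bounds based on relative entropies of entanglement [WTB17]. Semidefinite versions are available for qubit channels, where the PPT and separable states coincide [FF21]. We show that in growing dimension, every semidefinite upper bound of polynomial size, in the sense of Section 2.2, is of order $\log d$ on some entanglement-breaking channel. Such a channel has capacity zero.

### 1.4 Methods used in this work

The hierarchy of Doherty, Parrilo and Spedalieri (DPS) [DPS04] combines extendibility with the PPT criterion. Our proof has two parts.

First, we construct states that pass level $m$ of the hierarchy and hold a fraction $\Omega(1/(m^2\log m))$ of the largest possible key. The construction begins by magnifying a neighborhood of a product vector. This idea is related to the filtering argument in [DPS04] and the local arguments in [Sch18, Faw21]. Localization at scale $1/m$ is used for convergence rates in [PPT26], which credits it to Zhao and Gan.

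Second, we compare an arbitrary SDP with the hierarchy. We follow the outline of Lee, Raghavendra and Steurer [LRS15]: factorize, approximate by low-degree squares, and restrict at random. Exponential SDP lower bounds for discrete problems have recently been proved in [OAI26b, KL26, ELB26]. In particular, Kothari and Lin [KL26] also use a noise operator to pass from sum-of-squares bounds to general SDPs. We prove the Gaussian smoothing statement that we need from scratch.

The step specific to this work is to hide a small quantum system in a random subsystem of a large one. The small state can then be recovered almost perfectly by local channels. Moreover, size $d^k$ corresponds to level $O(k)$, with no factor of $\log d$. This is essential, because states at level $\log d$ hold only $O(1)$ bits of key.

### 1.5 Summary of results and organization of the paper

Put
$$b(d,k):=\frac{\log d}{k^2\log k}.$$
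Table 1 lists our results for size $d^k$, with $d$ large and $3\le k\le d^{1/3000}$.

| Setting | Result | Reference |
|---|---|---|
| Arbitrary relaxation | Comparison with DPS level $40k$ in dimension at most $d^{1/1000}$ | Theorem 1 |
| Asymptotic key | Error $\Omega(b(d,k))$ on pure product states | Theorem 2, Corollary 1 |
| One-shot key | The same, when $b(d,k)$ is large | Theorem 2, Corollary 1 |
| Separability | Trace-distance error $\Omega(\min\{1,b(d,k)\})$ | Corollary 2 |
| Private capacity | Error $\Omega(b(d,k))$ on entanglement-breaking channels | Theorem 3 |

*Table 1: Limits on semidefinite bounds.*

Ordinary extendibility gives a relaxation with error at most $\log d/(k-1)$. The dependence on $d$ in Theorem 2 is therefore optimal. We do not determine the exact dependence on $k$.

The paper is organized as follows:

- Section 2: Notation and the model of semidefinite bounds.
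- Section 3: Known facts about two-way key distillation.
- Section 4: PPT extendibility, extendible states with key, and the optimality theorem.
- Section 5: Main results for states.
- Section 6: Main results for channels.

## 2 Notation and preliminaries

### 2.1 Quantum states and channels

All systems are finite dimensional, and $\log$ has base two. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The trace distance is $\frac12\|\rho-\sigma\|_1$, and the fidelity is $\|\sqrt\rho\sqrt\sigma\|_1^2$. LOCC means local operations and two-way classical communication.

For unit vectors $z,w$, put $\Psi(z,w):=zz^\dagger\otimes ww^\dagger$. The set $\mathrm{SEP}(d)$ of separable states on $\mathbb C^d\otimes\mathbb C^d$ is the convex hull of these states.

### 2.2 Semidefinite relaxations and bounds

**Definition 1.** A set has a *lift of size $r$* if it equals $\pi(\mathcal L\cap\mathbb H_+^r)$. Here $\mathbb H_+^r$ is the cone of positive semidefinite $r\times r$ matrices, $\mathcal L$ is an affine space of Hermitian matrices, and $\pi$ is an affine map. A *relaxation of $\mathrm{SEP}(d)$ of size $r$* is a set of states that contains $\mathrm{SEP}(d)$ and has a lift of size $r$.

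**Definition 2.** A real function $U$ on states, or on Choi operators of channels, is *semidefinite of size $r$* if each sublevel set $\{U\le v\}$ has a lift of size at most $r$.

Definition 2 covers every continuous increasing function of
$$\min\{\operatorname{Tr}[HZ]:Z\ge0,\ \Lambda(Z)=\Gamma(\rho)\},$$
where $H$ is fixed, $\Lambda$ and $\Gamma$ are fixed affine maps, and the minimum is attained. The size is at most the order of $Z$ plus $d^2+1$. The logarithmic negativity, the max-Rains relative entropy and the max-unextendible entanglement are all semidefinite of polynomial size. For a bound of the form $\inf_{\sigma\in C}\mathbf D(\rho\|\sigma)+\text{constant}$, with $\mathbf D$ a divergence and $C$ a relaxation, our theorems apply directly to $C$.

As is usual for SDP lower bounds, one lift must serve all states of a given dimension. Our results do not concern algorithms that first process $\rho$ in an arbitrary nonlinear way. We assume no symmetry of the lift and no monotonicity of $U$.

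## 3 Two-way secret-key distillation

### 3.1 Private states and distillable key

A private state with $M$ key values has the form $V(\Phi^M\otimes\tau)V^\dagger$. Here $\Phi^M$ is maximally entangled, $\tau$ is a state of two shield systems, and $V$ is a unitary on the shields controlled by the key [HHHO09]. The associated privacy test is the projector $\Pi=V(\Phi^M\otimes I)V^\dagger$.

A state with fidelity $F$ to the private state passes this test with probability at least $F$. A separable state passes with probability at most $1/M$ [WTB17]. Conversely, if $\omega$ passes with probability $F>0$, then $\Pi\omega\Pi/F$ is a private state with fidelity at least $F$ to $\omega$.

**Definition 3.** For $\varepsilon\in(0,1)$, the one-shot distillable key $K_D^\varepsilon(\rho)$ is the supremum of $\log M$ such that an LOCC channel maps $\rho$ to a state with fidelity at least $1-\varepsilon$ to a private state with $M$ key values. The distillable key is
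$$K_D(\rho):=\inf_{\varepsilon}\liminf_{n\to\infty}\tfrac1nK_D^\varepsilon(\rho^{\otimes n}).$$

Neither quantity increases under LOCC.

### 3.2 A PPT state with key

Fix local projective measurements with outcomes $K_A$ and $K_B$. Let $\mathcal Z$ be the pinching by Alice's measurement, and let $E$ purify $\omega$. The Devetak–Winter bound [DW05], with the equivalence between secret keys and private states [HHHO09], gives
$$K_D(\omega)\ge\mathrm{DW}(\omega):=H(K_A|E)-H(K_A|K_B).\tag{1}$$
We have $H(K_A|E)=H(\mathcal Z(\omega))-H(\omega)=D(\omega\|\mathcal Z(\omega))$ [Col12]. Hence $\mathrm{DW}$ is convex in $\omega$ and additive on tensor products. By Fannes' inequality, states of dimension $D$ at trace distance at most $\eta\le1/4$ have values of $\mathrm{DW}$ differing by $O(\eta\log(D/\eta))$.

There is a PPT state $\chi_0$ on $\mathbb C^4\otimes\mathbb C^4$ with $\mathrm{DW}(\chi_0)>0$, where each party measures one qubit [HPHH08]. By continuity, we can fix $\kappa>0$ such that
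$$\chi:=\frac{\chi_0+\kappa I/16}{1+\kappa}\qquad\text{satisfies}\qquad\mathrm{DW}(\chi)>0.$$
Adjoin a failure symbol $\perp$ to each system, treat it as an additional measurement outcome, and put
$$\chi^{(p)}:=p\chi+(1-p)|{\perp\perp}\rangle\langle{\perp\perp}|.$$
Then $\mathrm{DW}(\chi^{(p)})=p\,\mathrm{DW}(\chi)$.

## 4 PPT extendibility

### 4.1 PPT-extendible states

We use the two-sided form of the hierarchy, as in [HNW19].

**Definition 4.** A state $\sigma$ on $\mathbb C^g\otimes\mathbb C^g$ belongs to $\mathrm{DPS}_m(g)$ if it is the $A_1B_1$ marginal of a state $\omega_{A_1\cdots A_mB_1\cdots B_m}$ such that:

1. $\omega$ is supported on $\mathrm{Sym}^m(\mathbb C^g)\otimes\mathrm{Sym}^m(\mathbb C^g)$;
2. $\omega$ remains positive semidefinite after transposing any subset of the $2m$ systems.

Let $\mathcal P_m$ be the space of complex functions of unit vectors $z,w\in\mathbb C^g$ given by polynomials of degree at most $m$ in $(z,\bar z)$ and at most $m$ in $(w,\bar w)$. A *pseudo-expectation of level $m$* is a linear functional $\widetilde{\mathbb E}$ on $\mathcal P_{2m}$ with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}|q|^2\ge0$ for all $q\in\mathcal P_m$.

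The next lemma is the standard correspondence between the hierarchy and sums of squares, together with a norm estimate.

**Lemma 1.** A state $\sigma$ belongs to $\mathrm{DPS}_m(g)$ if and only if $\sigma=\widetilde{\mathbb E}\Psi$ for a pseudo-expectation of level $m$. The pseudo-expectation can be chosen so that every real $h\in\mathcal P_{2m}$ satisfies
$$|\widetilde{\mathbb E}h|\le(4eg)^{4m}\sup|h|.\tag{2}$$

**Lemma 2.** For fixed $m$, the sets $\mathrm{DPS}_m$ are closed under tensor products. They are also closed under applying, on both sides, the channel $\rho\mapsto P\rho P\oplus\operatorname{Tr}[(I-P)\rho]$, where $P$ is a projector and the output dimension is $\operatorname{rank}P+1$.

**Proof.** See Appendix A for both lemmas. ∎

### 4.2 PPT-extendible states with key

**Proposition 1.** There is an absolute constant $c_1\in(0,1)$ such that, for every $m\ge1$, some state $\sigma_m\in\mathrm{DPS}_m(4m^2+1)$ is mapped by an LOCC channel to $\chi^{(p)}$ with $p=c_1/m^2$.

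**Proof.** See Appendix B. ∎

### 4.3 Optimality among semidefinite relaxations

**Theorem 1 (Optimality of PPT extendibility).** There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $g\ge2$ and $k\ge1$ be integers with $g,k\le d^{1/1000}$. Let $C$ be a relaxation of $\mathrm{SEP}(d)$ of size at most $d^k$. Then every $\sigma\in\mathrm{DPS}_{40k}(g)$ is within trace distance $d^{-1/200}$ of a convex combination of states
$$(\mathcal A\otimes\mathcal B)(\rho),\qquad\rho\in C,$$
where $\mathcal A$ and $\mathcal B$ range over channels from dimension $d$ to dimension $g$.

The proof uses three lemmas. The first is the factorization theorem for lifts [GPT13], with a rescaling as in [BDP15].

**Lemma 3.** Let $C$ have a lift of size less than $r$. Let $(\rho_u)$ be a semialgebraic family of points of $C$. Let $(f_v)$ be a semialgebraic family of affine functions with $0\le f_v\le1$ on $C$. Then there are Borel maps $A,B$ into $\mathbb H_+^r$ such that
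$$f_v(\rho_u)=\operatorname{Tr}[B(v)A(u)],\qquad\operatorname{Tr}A(u)\le r,\qquad\operatorname{Tr}B(v)\le1.$$

For a matrix-valued function $R$ of a standard Gaussian vector $X$, put $\|R\|_{L^2}^2:=\mathbb E\|R(X)\|_2^2$. The Gaussian noise operator is
$$(T_sR)(x):=\mathbb E\,R\big(e^{-s}x+\sqrt{1-e^{-2s}}\,X\big).$$
It is self-adjoint, and it multiplies the Hermite component of degree $j$ by $e^{-sj}$.

**Lemma 4 (Smoothing).** Let $B$ be a Borel function from a Gaussian space to $\mathbb H_+^r$, with $\operatorname{Tr}B\le1$. Fix $\tau>0$ and $\delta\in(0,1)$, and put
$$J:=\lceil\log(1/\delta)\rceil\,\lceil1+2\ln(r/\delta)\rceil,\qquad s:=\tau/J.$$
Then there is a finite decomposition
$$T_\tau B=\sum_iT_{t_i}\big[(T_sR_i)^2\big]+B_*.$$
Here $t_i\ge0$, the $R_i$ are bounded and Hermitian-valued with $\sum_i\|R_i\|_{L^2}^2\le2$, and $B_*\ge0$ satisfies $\mathbb E\operatorname{Tr}B_*\le\delta$.

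Now take the Gaussian space to be $\mathbb R^n\otimes\mathbb R^N$. For a unit vector $\xi\in\mathbb R^N$, write the Gaussian vector as $Y\otimes\xi+Z$, with $Z$ orthogonal to $\mathbb R^n\otimes\xi$. Then $Y$ and $Z$ are independent. Let $S_\xi$ be the orthogonal projection of $S\in L^2$ onto the polynomials of degree less than $\ell$ in $Y$ with coefficients depending on $Z$.

**Lemma 5 (Random restriction).** If $S=T_sR$ and $\xi$ is uniform on $\{\pm N^{-1/2}\}^N$, then
$$\mathbb E_\xi\|S-S_\xi\|_{L^2}^2\le\Big(\frac{\ell}{4s^2N}\Big)^{\ell/2}\|R\|_{L^2}^2.$$

**Proof.** See Appendix C for Lemmas 3–5. ∎

**Proof of Theorem 1.** Let $\mathcal K$ be the convex hull in the statement. Fix $0\le Q\le I$ on $\mathbb C^g\otimes\mathbb C^g$, and put $\beta:=\sup_{\omega\in\mathcal K}\operatorname{Tr}[Q\omega]$. Set
$$\tau:=d^{-1/100},\quad N:=\lceil d^{0.48}\rceil,\quad\ell:=20k,\quad r:=d^k+1,\quad\delta:=d^{-2k}.$$
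We will prove
$$\operatorname{Tr}[Q\sigma]\le\beta+17\tau.\tag{3}$$
Since $Q$ is arbitrary, the minimax theorem then bounds the distance from $\sigma$ to $\mathcal K$ by $17\tau<d^{-1/200}$. Here and below, $d$ is sufficiently large.

*Step 1: A family of local channels.* For a linear map $X:\mathbb C^g\otimes\mathbb C^N\to\mathbb C^d$, put $F_X:=X^\dagger/\|X\|$, with $F_0:=0$. Define the channel
$$\mathcal A_X(\rho):=\operatorname{Tr}_{\mathbb C^N}[F_X\rho F_X^\dagger]+\operatorname{Tr}[(I-F_X^\dagger F_X)\rho]\,I/g.$$
The affine function $\rho\mapsto\beta-\operatorname{Tr}[Q(\mathcal A_X\otimes\mathcal A_{X'})(\rho)]$ takes values in $[0,1]$ on $C$. Write $\hat a=a/|a|$. By Lemma 3, for all nonzero $a,a'\in\mathbb C^d$,
$$\beta-\operatorname{Tr}\big[Q(\mathcal A_X\otimes\mathcal A_{X'})(\Psi(\hat a,\hat a'))\big]=\operatorname{Tr}[B(X,X')A(a,a')],\tag{4}$$
where $\operatorname{Tr}B\le1$ and $\operatorname{Tr}A\le r$.

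Let $X,X'$ have independent complex Gaussian entries of variance one. Let $\xi$ be independent of them and distributed as in Lemma 5. For unit vectors $z,w\in\mathbb C^g$, set
$$a:=X(z\otimes\xi),\qquad a':=X'(w\otimes\xi),$$
$$f(z,w):=\mathbb E\operatorname{Tr}\big[(T_\tau B)(X,X')\,A(a,a')\big].$$
We first evaluate $f$, and then show that it is very close to a sum of squares.

*Step 2: Evaluation of $f$.* Let $\tilde X=e^{-\tau}X+\sqrt{1-e^{-2\tau}}X''$, where $X''$ is an independent copy of $X$. The law of $(X,\tilde X)$ is invariant under right multiplication by unitaries on $\mathbb C^g$ and on $\mathbb C^N$. The averaged output is therefore unitarily covariant in $z$ and independent of $\xi$:
$$\mathbb E\big[\mathcal A_{\tilde X}(\hat a\hat a^\dagger)\,\big|\,\xi\big]=\lambda zz^\dagger+(1-\lambda)I/g=:\mathcal D(zz^\dagger),$$
for a constant $\lambda\le1$.

Put $\tilde a=\tilde X(z\otimes\xi)$. By Cauchy–Schwarz,
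$$z^\dagger\mathcal D(zz^\dagger)z\ge\mathbb E\frac{|\langle\tilde a,\hat a\rangle|^2}{\|\tilde X\|^2}\ge\frac{|\mathbb E\langle\tilde a,\hat a\rangle|^2}{\mathbb E\|\tilde X\|^2}=\frac{e^{-2\tau}(\mathbb E|a|)^2}{\mathbb E\|X\|^2}.$$
Hölder's inequality gives $(\mathbb E|a|)^2\ge(\mathbb E|a|^2)^3/\mathbb E|a|^4=d^2/(d+1)$. Each entry of $X^\dagger X-dI$ has mean zero and variance $d$, so
$$\mathbb E\|X\|^2\le d+\mathbb E\|X^\dagger X-dI\|_2\le d+gN\sqrt d\le d(1+\tau).$$
Thus $z^\dagger\mathcal D(zz^\dagger)z\ge1-4\tau$. Since $g\ge2$, this gives $1-\lambda\le8\tau$.

Given $\xi$, the two parties' matrices are independent. Equation (4) now yields
$$f(z,w)=\beta-\operatorname{Tr}\big[Q(\mathcal D\otimes\mathcal D)(\Psi(z,w))\big].\tag{5}$$

*Step 3: Approximation of $f$.* Apply Lemma 4 to $B$. Put $S_i:=T_sR_i$ and $A_i:=T_{t_i}A$, where the latter noise operator acts on $(a,a')$. Then $0\le A_i\le rI$.

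For fixed $z,w,\xi$, the pair $(a,a')$ is an orthogonal projection of $(X,X')$. Applying Gaussian noise to $(X,X')$ therefore applies the same noise to $(a,a')$. Self-adjointness of $T_{t_i}$ gives
$$\Big|f(z,w)-\sum_i\mathbb E\operatorname{Tr}\big[S_i(X,X')^2A_i(a,a')\big]\Big|\le r\delta.$$

Regard $(X,X')$ as an element of $\mathbb R^{4dg}\otimes\mathbb R^N$. Its component along $\xi$ is the pair of $d\times g$ matrices $Y=X(I\otimes\xi)$ and $Y'=X'(I\otimes\xi)$. Define
$$h(z,w):=\sum_i\mathbb E\operatorname{Tr}\big[S_{i,\xi}(X,X')^2A_i(a,a')\big].$$
For each $\xi$, Cauchy–Schwarz gives $\mathbb E\|S_i^2-S_{i,\xi}^2\|_1\le2\|R_i\|_{L^2}\|S_i-S_{i,\xi}\|_{L^2}$. By Lemma 5,
$$\sup|f-h|\le r\delta+4r\Big(\frac{\ell}{4s^2N}\Big)^{\ell/4}.$$
Here $J=O(k^2\log^2d)$, and so
$$\frac{\ell}{4s^2N}=O(k^5\log^4d)\,d^{-0.46}\le d^{-0.4}.$$
Since $\ell/4=5k$, we obtain
$$\sup|f-h|\le5rd^{-2k}\le10d^{-k}.\tag{6}$$

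*Step 4: The function $h$ is a sum of squares.* Fix $\xi$. We have $a=Yz$ and $a'=Y'w$. The same joint distribution is obtained by first drawing independent standard Gaussian vectors $a,a'$ and matrices $W,W'$, and then setting
$$Y=az^\dagger+W(I-zz^\dagger),\qquad Y'=a'w^\dagger+W'(I-ww^\dagger).$$
In this representation, the law of $(\xi,Z,a,a',W,W')$ does not depend on $(z,w)$. For each value of these variables, $A_i(a,a')$ is a constant matrix, and $S_{i,\xi}$ is a polynomial of degree less than $\ell$ in $(Y,Y')$. Hence every entry of $S_{i,\xi}A_i(a,a')^{1/2}$ belongs to $\mathcal P_{2\ell}$, and
$$h=\sum_i\mathbb E\big\|S_{i,\xi}A_i(a,a')^{1/2}\big\|_2^2.$$
Expand the entries in a basis of $\mathcal P_{2\ell}$ that is orthonormal for the uniform measure on the two spheres. The coefficients are square-integrable because $h$ is bounded, and their second-moment matrix is positive semidefinite. Thus $h$ is a finite sum of terms $|q|^2$ with $q\in\mathcal P_{40k}$.

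*Step 5: Conclusion.* Take the pseudo-expectation for $\sigma$ from Lemma 1. Step 4 gives $\widetilde{\mathbb E}h\ge0$. Since $(4eg)^{160k}\le d^{k/2}$, equations (2) and (6) imply
$$\widetilde{\mathbb E}f\ge-10d^{-k/2}\ge-\tau.$$
On the other hand, (5) and $1-\lambda\le8\tau$ give
$$\widetilde{\mathbb E}f=\beta-\operatorname{Tr}[Q(\mathcal D\otimes\mathcal D)(\sigma)]\le\beta-\operatorname{Tr}[Q\sigma]+16\tau.$$
This proves (3). ∎

## 5 Limits on semidefinite bounds for key distillation from states

### 5.1 Asymptotic and one-shot key

**Theorem 2 (Key in semidefinite relaxations).** There are absolute constants $c>0$ and $d_0$ such that the following statements hold for $d\ge d_0$ and integers $3\le k\le d^{1/3000}$.

1. Every relaxation of $\mathrm{SEP}(d)$ of size at most $d^k$ contains a state $\rho$ with
$$K_D(\rho)\ge c\,\frac{\log d}{k^2\log k}.$$
2. For each $\varepsilon\in(0,1)$ there is $b_\varepsilon$, depending only on $\varepsilon$, such that if $b(d,k)\ge b_\varepsilon$, then every such relaxation contains a state $\rho$ with $K_D^\varepsilon(\rho)\ge c\,b(d,k)$.
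3. There is a relaxation of size $d^k$ all of whose states satisfy $K_D(\rho)\le\log d/(k-1)$.

Part 3 is known, and is included for comparison.

**Proof.** Let $C$ be a relaxation of size at most $d^k$. Set
$$m:=40k,\quad p:=\frac{c_1}{m^2},\quad n:=\Big\lfloor\frac{\log d}{1000\log(4m^2+1)}\Big\rfloor,\quad\eta:=d^{-1/200}.$$
For large $d$ we have $n\ge1$. Consequently $np=\Theta(b(d,k))$ and $np=\Omega(d^{-1/1500})$.

By Lemma 2, $\sigma_m^{\otimes n}$ belongs to $\mathrm{DPS}_m(g)$ with $g=(4m^2+1)^n\le d^{1/1000}$. Apply Theorem 1 to this state, and then apply the channel of Proposition 1 to each factor. We find that
$$\zeta:=(\chi^{(p)})^{\otimes n}\quad\text{is within trace distance }\eta\text{ of}\quad\sum_jq_j\zeta_j,\tag{7}$$
where $(q_j)$ is a probability distribution and each $\zeta_j$ is obtained by LOCC from some $\rho_j\in C$.

For Part 1, use (1) together with the convexity, continuity and additivity of $\mathrm{DW}$:
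$$\max_jK_D(\rho_j)\ge\mathrm{DW}\Big(\sum_jq_j\zeta_j\Big)\ge np\,\mathrm{DW}(\chi)-O(\eta\log d)\ge\tfrac12np\,\mathrm{DW}(\chi).$$

For Part 2, taking $b_\varepsilon$ large makes both $np$ and $d$ as large as we wish. With probability at least $1-\varepsilon/4$, the state $\zeta$ then supplies at least $np/2$ copies of $\chi$. By (1), these copies yield a private state with at least $np\,\mathrm{DW}(\chi)/4$ key bits, with fidelity at least $1-\varepsilon/4$.

Thus a fixed LOCC channel, followed by a fixed privacy test, accepts $\zeta$ with probability at least $1-\varepsilon/2$. By (7), it accepts some $\zeta_j$ with probability at least $1-\varepsilon/2-\eta\ge1-\varepsilon$. Section 3.1 gives $K_D^\varepsilon(\rho_j)\ge np\,\mathrm{DW}(\chi)/4$.

For Part 3, take the states that have an extension to $AB_1\cdots B_{k-1}$ with all marginals $AB_i$ equal. This relaxation has size $d^k$. Squashed entanglement satisfies $\sum_iE_{\rm sq}(A;B_i)\le\log d$ [KW04] and $K_D\le E_{\rm sq}$ [CEH+07]. ∎

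**Corollary 1.** Let $d$ and $k$ be as in Theorem 2, and let $U$ be semidefinite of size $d^k$ on the states of $\mathbb C^d\otimes\mathbb C^d$. If $U\ge K_D$, then
$$\sup_{z,w}U(\Psi(z,w))\ge c\,b(d,k).$$
The same holds if $U\ge K_D^\varepsilon$ and $b(d,k)\ge b_\varepsilon$.

**Proof.** Let $v$ be the supremum, which we may assume finite. The set $\{U\le v\}$ is convex and contains all pure product states, so it is a relaxation of $\mathrm{SEP}(d)$. Apply Theorem 2. ∎

**Remark 1.** The smallest relaxation whose states all have at most one bit of distillable key has size between
$$d^{\Omega(\sqrt{\log d/\log\log d})}\qquad\text{and}\qquad d^{O(\log d)}.$$
A relaxation whose states all have zero key cannot have size less than $2^{d^{\Omega(1)}}$.

### 5.2 Consequences for separability

**Corollary 2.** Let $d$ and $k$ be as in Theorem 2. Every relaxation of $\mathrm{SEP}(d)$ of size at most $d^k$ contains a state at trace distance $\Omega(\min\{1,b(d,k)\})$ from $\mathrm{SEP}(d)$. Moreover, for each fixed $a<1$, a relaxation lying within trace distance $a$ of $\mathrm{SEP}(d)$ has size $d^{\Omega(\sqrt{\log d/\log\log d})}$, with the implied constant depending on $a$.

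**Proof.** The state $\chi$ is entangled. Fix a Hermitian operator $W$, supported on $\mathbb C^4\otimes\mathbb C^4$, with $\|W\|\le1$, nonpositive expectation on separable states, and $\operatorname{Tr}[W\chi]>0$.

In (7), keep the first factor in which Alice does not see $\perp$, or the last factor if there is none. This LOCC channel maps $\zeta$ to $\chi^{(p')}$, with $p'=1-(1-p)^n\ge\frac12\min\{1,np\}$. Some $\rho_j$ therefore yields an expectation of $W$ of at least $p'\operatorname{Tr}[W\chi]-2\eta$, whereas separable inputs yield at most zero. This proves the first claim.

For the second claim, use Part 2 of Theorem 2 with $\varepsilon=(1-a)/3$. Choose $k$ so that $b(d,k)$ is at least a sufficiently large constant, which allows $k=\Theta(\sqrt{\log d/\log\log d})$. The resulting test accepts a member of the relaxation with probability at least $1-\varepsilon$. It accepts each separable state with probability at most $2^{-c\,b(d,k)}\le\varepsilon$. The difference exceeds $a$. ∎

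**Remark 2.** In our range of $k$, Corollary 2 improves the exponent $a^{-1/3}$ of [GHR26] to at least $a^{-1/2}$. It also gives a superpolynomial bound at fixed accuracy. More generally, distance from the separable set is convex and does not increase under local channels. Theorem 1 therefore transfers trace-distance gaps for the hierarchy, such as those in [HNW19], to arbitrary relaxations in polynomially larger dimension.

## 6 Two-way-assisted private communication over channels

Let $P^\leftrightarrow(\mathcal N)$ be the two-way-assisted private capacity of a channel $\mathcal N$, that is, the optimal rate of generating private states from uses of $\mathcal N$ interleaved with LOCC [WTB17]. Let $P^{\varepsilon,\leftrightarrow}(\mathcal N)$ be the number of key bits obtainable from one use with fidelity at least $1-\varepsilon$.

**Theorem 3 (Limits on semidefinite bounds for private capacity).** There is an absolute constant $c'>0$ such that the following holds for sufficiently large $d$ and integers $3\le k\le d^{1/3000}$. Let $U$ be semidefinite of size $d^k$ on the channels with input dimension $d$ and output dimension $d^3$. If $U\ge P^\leftrightarrow$, then some entanglement-breaking channel $\mathcal N$ satisfies
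$$U(\mathcal N)\ge c'\,\frac{\log d}{k^2\log k}.$$
The same holds if $U\ge P^{\varepsilon,\leftrightarrow}$ and $b(d,k)$ exceeds a constant depending only on $\varepsilon$.

**Proof.** Let $\{|\Phi_x\rangle\}_{x=1}^{d^2}$ be the Bell basis. To a state $\rho_{AB}$ associate the teleportation channel
$$\mathcal N_\rho(\omega_{A'}):=\sum_x|x\rangle\langle x|\otimes\langle\Phi_x|_{A'A}(\omega_{A'}\otimes\rho_{AB})|\Phi_x\rangle_{A'A}.$$
It depends affinely on $\rho$, and it is entanglement breaking when $\rho$ is separable.

Suppose Alice sends half of a maximally entangled state through $\mathcal N_\rho$ and Bob announces $x$. After a unitary correction by Alice, they share $\rho$. Hence $P^\leftrightarrow(\mathcal N_\rho)\ge K_D(\rho)$ and $P^{\varepsilon,\leftrightarrow}(\mathcal N_\rho)\ge K_D^\varepsilon(\rho)$.

Let $v$ be the supremum of $U$ over entanglement-breaking channels, which we may assume finite. The states $\rho$ with $U(\mathcal N_\rho)\le v$ form a relaxation of $\mathrm{SEP}(d)$. Adding $\rho$ as a diagonal block to the lift of $\{U\le v\}$ shows that its size is at most $d^k+d^2\le d^{k+1}$.

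The proof of Theorem 2 applies unchanged with $k+1$ in place of $k$, since it uses only $k=O(d^{1/3000})$. It gives $v=\Omega(b(d,k+1))=\Omega(b(d,k))$. ∎

## 7 Conclusion

We have shown that semidefinite upper bounds of polynomial size cannot be accurate for two-way secret key. They overestimate it by a constant fraction of $\log d$, already on pure product states and on entanglement-breaking channels. The reason is that PPT extendibility is optimal among semidefinite relaxations, in the sense of Theorem 1, and that PPT-extendible states can hold much key.

Several questions remain. The least error of a relaxation of size $d^k$ lies between $c\log d/(k^2\log k)$ and $\log d/(k-1)$, and we do not know which is closer. Our constants are not optimized, and $c$ comes from a compactness argument, so the results say nothing about small systems. It also remains open whether some efficient algorithm outside the semidefinite model gives a bound on two-way key that vanishes on all separable states.

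## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Given $\widetilde{\mathbb E}$, put $\omega=\widetilde{\mathbb E}\Psi^{\otimes m}$. This operator has the required support and marginal. Each of its partial transposes has the form $\widetilde{\mathbb E}[vv^\dagger]$, where the entries of $v$ belong to $\mathcal P_m$. Each is therefore positive semidefinite.

Conversely, let $\omega$ be an extension as in Definition 4. The operators $\Psi(z,w)^{\otimes m}$ span the Hermitian operators on $\mathrm{Sym}^m\otimes\mathrm{Sym}^m$. Write $\omega=\sum_ic_i\Psi(z_i,w_i)^{\otimes m}$ with real $c_i$. For independent uniform phases $\phi,\psi$, define
$$\widetilde{\mathbb E}h:=\sum_ic_i\,\mathbb E_{\phi,\psi}\,h(e^{\mathrm i\phi}z_i,e^{\mathrm i\psi}w_i).$$
Then $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}\Psi=\sigma$.

For $q\in\mathcal P_m$, the phase average of $|q|^2$ is the sum of the squared moduli of the Fourier components of $q$ in $(\phi,\psi)$. After multiplying monomials by powers of $|z|^2=|w|^2=1$, each component is a linear functional of
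$$z^{\otimes j}\otimes\bar z^{\otimes j'}\otimes w^{\otimes l}\otimes\bar w^{\otimes l'},\qquad j+j'\le m,\quad l+l'\le m.$$
The value of $\widetilde{\mathbb E}$ on its squared modulus is a quadratic form of a marginal of a partial transpose of $\omega$. It is therefore nonnegative.

To prove (2), we may replace $h$ by its phase average. We can then write $h$ as a real polynomial on $\mathbb R^{4g}$ that is homogeneous of degree $2m$ in each of $z$ and $w$. This polynomial is bounded by $\sup|h|$ on the unit ball. By the polarization inequality, its symmetric $4m$-linear form has norm at most $\frac{(4m)^{4m}}{(4m)!}\sup|h|\le e^{4m}\sup|h|$. The absolute values of its coefficients thus sum to at most $(4eg)^{4m}\sup|h|$.

Each monomial is a product $q_1q_2$ of real monomials of degree $m$ in each of $z$ and $w$. The identity $1=|z|^{2m}|w|^{2m}$ expresses $1-q_i^2$ as a sum of squares from $\mathcal P_m$. Hence $\widetilde{\mathbb E}q_i^2\le1$, and Cauchy–Schwarz gives $|\widetilde{\mathbb E}q_1q_2|\le1$. ∎

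**Proof of Lemma 2.** The tensor product of two extensions is an extension of the tensor product. This proves the first claim.

For the second claim, put $P^\perp=I-P$ and
$$z'=Pz\oplus e^{\mathrm i\phi}|P^\perp z|,\qquad w'=Pw\oplus e^{\mathrm i\psi}|P^\perp w|.$$
If $h\in\mathcal P_{2m}$, then $\mathbb E_{\phi,\psi}h(z',w')$ belongs to $\mathcal P_{2m}$ as a function of $(z,w)$. Define $\widetilde{\mathbb E}'h$ to be its pseudo-expectation. Then $\widetilde{\mathbb E}'\Psi$ is the output state.

For $q\in\mathcal P_m$, the $(j,l)$ Fourier component of $q(z',w')$ is $|P^\perp z|^{|j|}|P^\perp w|^{|l|}q_{jl}(z,w)$, where $q_{jl}$ has degrees at most $m-|j|$ and $m-|l|$. Therefore
$$\mathbb E_{\phi,\psi}|q(z',w')|^2=\sum_{j,l}\big|q_{jl}\,(P^\perp z)^{\otimes|j|}\otimes(P^\perp w)^{\otimes|l|}\big|^2.$$
This is a sum of squares from $\mathcal P_m$. Thus $\widetilde{\mathbb E}'$ has level $m$, and Lemma 1 applies. ∎

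## Appendix B: Proof of Proposition 1

Write $u=(x,y)\in\mathbb C^4\times\mathbb C^4=\mathbb R^{16}$.

*Step 1: Positivity on squares of quadratics.* For a smooth function $F$, write the terms of type $x_i\bar x_{i'}y_j\bar y_{j'}$ in its Taylor series at zero as $\operatorname{Tr}[H_F(xx^\dagger\otimes yy^\dagger)]$. Let $G$ be a standard complex Gaussian vector in $\mathbb C^4$. For $F$ of at most polynomial growth, define
$$L_0(F):=\operatorname{Tr}[H_F\chi_0]+\mathbb EF(G,0)+\mathbb EF(0,G).$$
We claim that $L_0(|q|^2)\ge0$ for every polynomial $q$ on $\mathbb R^{16}$ of degree at most two.

Let $x^\dagger Ux$ and $y^\dagger Vy$ be the parts of $q$ of types $x\bar x$ and $y\bar y$. The parts of types $xy$, $\bar x\bar y$, $x\bar y$ and $\bar xy$ contribute to $\operatorname{Tr}[H_{|q|^2}\chi_0]$ through their squared moduli. These contributions are nonnegative because $\chi_0$ is a PPT state. The only other contribution is
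$$2\operatorname{Re}\operatorname{Tr}[(U^\dagger\otimes V)\chi_0]\ge-\|U\|_2^2-\|V\|_2^2.$$
Averaging over the phase of $G$ shows that $\mathbb E|q(G,0)|^2\ge\operatorname{Var}(G^\dagger UG)=\|U\|_2^2$. Likewise, $\mathbb E|q(0,G)|^2\ge\|V\|_2^2$. The claim follows.

*Step 2: Positivity on squares of band-limited functions.* Let $d\nu=\kappa'(1+|u|)^{-21}du$, with $\kappa'>0$ small enough that $\int|x|^2|y|^2d\nu\le\kappa$. A polynomial belongs to $L^2(\nu)$ exactly when its degree is at most two. Put
$$L(F):=L_0(F)+\int F\,d\nu.$$
We claim that there is $\theta>0$ such that $L(|F|^2)\ge0$ for every bounded smooth $F$ whose distributional Fourier transform is supported in the ball of radius $\theta$.

Suppose not. Then there are counterexamples $F_j$ with radii $\theta_j\le1$ tending to zero. Normalize them so that $\int|F_j|^2d\nu=1$. Then $L_0(|F_j|^2)<-1$.

Choose a Schwartz function $\varphi$ whose Fourier transform equals one near the unit ball, so that $F_j=F_j*\varphi$. For each multi-index $\alpha$, Cauchy–Schwarz gives
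$$|\partial^\alpha F_j(u)|^2\le\frac1{\kappa'}\int|\partial^\alpha\varphi(u-u')|^2(1+|u'|)^{21}du'\le C_\alpha(1+|u|)^{21}.$$
By Arzelà–Ascoli, a subsequence converges locally uniformly, with all derivatives, to a function $F$. The displayed bound also gives convergence as tempered distributions, and $L_0(|F_j|^2)\to L_0(|F|^2)$.

The Fourier transform of $F$ is supported at zero, so $F$ is a polynomial. Fatou's lemma gives $F\in L^2(\nu)$, so its degree is at most two. But $L_0(|F|^2)\le-1$, which contradicts Step 1.

*Step 3: A state in dimension five.* Define the unit vector
$$z(x):=\cos|x|\ \oplus\ \frac{\sin|x|}{|x|}\,x\in\mathbb C\oplus\mathbb C^4.$$
Its entries are bounded, and extend to entire functions of exponential type one in the eight real coordinates. By the Paley–Wiener–Schwartz theorem, their Fourier transforms are supported in the unit ball.

Put $t=\theta/(2m)$. For $q\in\mathcal P_m$, the function $q(z(tx),z(ty))$ then has Fourier support in the ball of radius $\theta$. By Step 2,
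$$\widetilde{\mathbb E}h:=\frac{L\big(h(z(tx),z(ty))\big)}{L(1)}$$
is a pseudo-expectation of level $m$. By Lemma 1, $\sigma:=\widetilde{\mathbb E}\Psi$ belongs to $\mathrm{DPS}_m(5)$.

Let $P$ project onto $\mathbb C^4$, and call this subspace *occupied*. In the block where both systems are occupied, the Gaussian terms of $L$ vanish and the Taylor term is exactly $t^4\chi_0$. The integral against $\nu$ is a multiple of the identity, by unitary invariance in $x$ and in $y$. Thus
$$(P\otimes P)\sigma(P\otimes P)=\frac{t^4}{L(1)}\Big(\chi_0+\kappa_t\frac I{16}\Big),\tag{8}$$
where
$$\kappa_t=t^{-4}\int\sin^2(t|x|)\sin^2(t|y|)\,d\nu\le\kappa.$$
Alice's system is occupied with probability $L(\sin^2(t|x|))/L(1)=O(t^2)$, and the same holds for Bob's. After decreasing $\theta$ independently of $m$, the probability that at least one system is occupied is at most $1/(2m^2)$.

*Step 4: Compression.* Take $m^2$ copies of $\sigma$. On each side, apply the channel of Lemma 2 for the subspace in which exactly one copy is occupied. This subspace is $\mathbb C^{m^2}\otimes\mathbb C^4$, so the result is a state $\sigma_m\in\mathrm{DPS}_m(4m^2+1)$.

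Alice and Bob now measure which copy is occupied, or whether the compression failed, and compare their outcomes. By (8), they find the same occupied copy with probability at least
$$m^2\,\frac{t^4}{L(1)}\Big(1-\frac1{2m^2}\Big)^{m^2-1}\ge\frac{\theta^4}{32L(1)\,m^2}=:\frac{c_1}{m^2}.$$
On this event their state is proportional to $\chi_0+\kappa_tI/16$. Since $\kappa_t\le\kappa$, they can add white noise to obtain $\chi$. Otherwise they output $|{\perp\perp}\rangle$. Discarding some successes at random makes the success probability exactly $c_1/m^2$. ∎

## Appendix C: Proofs of Lemmas 3–5

**Proof of Lemma 3.** Write $C=\pi(\mathcal L\cap\mathbb H_+)$. After restricting to the smallest face of the cone that contains the feasible set, we may assume that $\mathcal L$ contains a positive definite matrix. Strong duality gives $B_v\ge0$ and $\beta_v\ge0$ such that
$$f_v(\pi(Z))=\operatorname{Tr}[B_vZ]+\beta_v\qquad(Z\in\mathcal L).$$
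Choose a feasible $Z_u$ with $\pi(Z_u)=\rho_u$. Put $A(u)=Z_u\oplus1$ and $B(v)=B_v\oplus\beta_v$. A semialgebraic family of nonempty sets has a semialgebraic selection, so both maps can be chosen Borel.

Compress all the matrices to the span of the ranges of the $B(v)$. Some finite sum of the $B(v)$ is then positive definite, so the $A(u)$ are bounded. Next compress to the span of the ranges of the $A(u)$. Neither step changes the pairings. If the remaining space is zero, there is nothing to prove.

Let $A_0$ maximize the determinant on the closed convex hull of the $A(u)$. Then $A_0$ is positive definite, and first-order optimality gives $\operatorname{Tr}[A_0^{-1}A(u)]\le r$. Also $\operatorname{Tr}[B(v)A_0]\le1$, by convexity. Replace $A$ by $A_0^{-1/2}AA_0^{-1/2}$ and $B$ by $A_0^{1/2}BA_0^{1/2}$, and pad with zeros. ∎

**Proof of Lemma 4.** Write $T=T_s$. Let $(x,y)$ be a correlated pair of standard Gaussian vectors with $TF(x)=\mathbb E[F(y)\mid x]$. Starting from $B_0=B$, we define $B_1,\dots,B_J$ recursively. Put $R_j=B_j^{1/2}$ and $\mu_j=\mathbb E\operatorname{Tr}B_j$.

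Call step $j$ a *halving step* if $\|TR_j\|_{L^2}^2\ge\mu_j/2$. In that case, set
$$B_{j+1}:=TB_j-(TR_j)^2.$$
Otherwise set $B_{j+1}:=TB_j$. The identity
$$TB_j(x)-(TR_j(x))^2=\mathbb E\big[(R_j(y)-TR_j(x))^2\,\big|\,x\big]$$
shows that $0\le B_{j+1}\le TB_j$ in both cases. In particular, $\operatorname{Tr}B_j\le1$ for all $j$.

A halving step gives $\mu_{j+1}\le\mu_j/2$, and any other step leaves $\mu_j$ unchanged. Unfolding the recursion gives
$$T_\tau B=\sum_{j\text{ halving}}T^{J-1-j}\big[(TR_j)^2\big]+B_J,\qquad\sum_{j\text{ halving}}\|R_j\|_{L^2}^2\le2.$$

It remains to show that $\mu_J\le\delta$. Put $\mathcal E_j=\mathbb E\operatorname{Tr}[B_j\ln B_j]$. Jensen's inequality and $B_j\le I$ give
$$\mu_j\ln(\mu_j/r)\le\mathcal E_j\le0.\tag{9}$$
For nonnegative scalars we have $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$. Expanding in the two eigenbases, we obtain for positive semidefinite matrices
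$$\operatorname{Tr}[M(\ln M-\ln M')-M+M']\ge\big\|\sqrt M-\sqrt{M'}\big\|_2^2.$$
Apply this with $M=B_j(y)$ and $M'=TB_j(x)$, and take expectations. At a step that is not a halving step,
$$\mathcal E_j-\mathcal E_{j+1}\ge\mathbb E\big\|R_j(y)-\sqrt{TB_j(x)}\big\|_2^2\ge\mathbb E\|R_j(y)-TR_j(x)\|_2^2=\mu_j-\|TR_j\|_{L^2}^2>\frac{\mu_j}2.$$
The second inequality holds because conditional expectation minimizes mean-square error.

By (9), while $\mu_j>\delta$ there are fewer than $2\ln(r/\delta)$ consecutive steps of this kind. If $\mu_J>\delta$, the $J$ steps would therefore include at least $\lceil\log(1/\delta)\rceil$ halving steps. Since $\mu_0\le1$, this is a contradiction. ∎

**Proof of Lemma 5.** Identify the Hermite space of degree $j$ with the symmetric tensors in $(\mathbb R^n\otimes\mathbb R^N)^{\otimes j}$. Let $P_i$ act as $I\otimes\xi\xi^{\mathsf T}$ on the $i$th factor. These are commuting projectors, and the Hermite degree in $Y$ is $\sum_iP_i$. The projector onto degree at least $\ell$ in $Y$ is therefore at most
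$$\sum_{\mathcal I\subseteq\{1,\dots,j\},\ |\mathcal I|=\ell}\ \prod_{i\in\mathcal I}P_i.$$
Let $\xi'$ be an independent copy of $\xi$. The average of each summand has operator norm at most
$$\big\|\mathbb E(\xi\xi^{\mathsf T})^{\otimes\ell}\big\|_2=\big(\mathbb E\langle\xi,\xi'\rangle^{2\ell}\big)^{1/2}\le\Big(\frac{(2\ell-1)!!}{N^\ell}\Big)^{1/2}\le\Big(\frac\ell N\Big)^{\ell/2},$$
by Khintchine's inequality. Apply this to each matrix entry. Writing $R^{(j)}$ for the Hermite component of $R$ of degree $j$, we obtain
$$\mathbb E_\xi\|S-S_\xi\|_{L^2}^2\le\Big(\frac\ell N\Big)^{\ell/2}\sum_je^{-2sj}\binom j\ell\|R^{(j)}\|_{L^2}^2.$$
Finally, $e^{-2sj}\binom j\ell\le e^{-2sj}j^\ell/\ell!\le(2s)^{-\ell}$, which proves the lemma. ∎
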